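# Pivotal trace tests on normal correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao's score test of a specified normal correlation matrix is the trace of a function of the sample covariance matrix, standardized under the null hypothesis. In fixed dimension its limiting null distribution is the same for every specified matrix. We determine how far this property extends. When the ratio of the dimension $p$ to the sample size $n$ has a finite positive limit, a continuously differentiable function can have the property, uniformly in the specified matrix, only if it is logarithmic up to an affine term on the limiting bulk of the spectrum. If the limit is at least one, it must be affine there. The logarithm, which gives the likelihood ratio test, does have the property. For all $3\le p<n$ and all positive definite correlation matrices, its null distribution is within $C/n$ of that of Bartlett's statistic for independence, with $C$ an absolute constant. For $3\le p=o(n)$ we show that this rate is exact, find the best constant, and prove that independence is least favourable to order $1/n$.

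## 1 Introduction

Several statistics are available for testing that the correlation matrix of a multivariate normal distribution equals a given matrix $R_0$. For $R_0=I$ the likelihood ratio is a power of the sample correlation determinant, whose null distribution is that of a product of beta variables (Bartlett, 1954; Anderson, 2003). For other matrices the unknown variances complicate the problem (Aitkin, 1969). Jennrich (1970) gave a test of Wald type. Martín and Almaraz (2026) derived Rao's score statistic,
$$\frac n2\,\mathrm{tr}\big((R_0^{-1}\widetilde R-I)^2\big),$$
where $\widetilde R$ is the sample covariance matrix standardized by the restricted maximum likelihood estimators of the variances.

For fixed $p$ and $R_0$ this statistic is asymptotically chi-square, so that one table serves for every $R_0$. In the simulations of Martín and Almaraz (2026) it keeps its size better than the uncorrected likelihood ratio statistic, and they note that it remains defined for $p>n$. It is natural to ask whether it, or any statistic $\mathrm{tr}\,f(R_0^{-1}\widetilde R)$, has a null distribution which is nearly free of $R_0$ when neither $p$ nor $R_0$ is held fixed.

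We answer this question with three results.

First, let $p/n\to\gamma\in(0,\infty)$ and let $f$ be continuously differentiable. If the null distributions merge uniformly in $R_0$, then $f(x)=c_0+c_1x+c_2\log x$ on the Marchenko–Pastur interval, with $c_2=0$ when $\gamma\ge1$. Affine functions give constant statistics, so the likelihood ratio is essentially the only candidate.

Second, this candidate succeeds. Its null distribution changes with $R_0$ by at most $C/n$ in Kolmogorov distance, for every $3\le p<n$ and with no condition on the eigenvalues of $R_0$ beyond positivity.

Third, for $3\le p=o(n)$ we obtain the term of order $1/n$ explicitly. It is always conservative, and it is largest at the two ends of the equicorrelation family. The worst error is asymptotic to $c_p/n$, where $c_3\approx0.069$ and $c_p\to1/(6\sqrt{2\pi})\approx0.066$.

The closest results in high dimension standardize with the sample variances, and so concern the Pearson matrix $\widehat R$. Normal approximations for $\log|\widehat R|$ are given by Jiang and Yang (2013) under independence, and by Zhao (2026) in a setting which allows nearly singular dependence. For $R_0\ne I$, however, $\log|\widehat R|$ is not the likelihood ratio statistic. Yin et al. (2022) and Chen et al. (2024) prove central limit theorems for $\mathrm{tr}\,f(R_0^{-1}\widehat R)$ under proportional growth and spectral bounds, with limits which depend on $R_0$. We know of no earlier bound for this testing problem which is uniform in both $p$ and $R_0$.

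Our proofs use several classical ideas. These are the integral for the joint density of the sample correlations (Fisher, 1962), the link between norming constants and Bartlett factors (Barndorff-Nielsen and Cox, 1984), and signed mixtures of chi-square distributions (Box, 1949). The main new tool is a Laplace expansion with a complex parameter whose constants are absolute for all $p<n$.

Section 2 fixes the notation and states three auxiliary results. Section 3 contains the main results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Preliminary results

### 2.1 Notational aspects

We observe $n$ independent $p$-variate normal vectors with unknown means and variances. Under the null hypothesis, denoted by $P_{R_0}$, their correlation matrix is the positive definite matrix $R_0$. Put
$$m=n-1,\qquad \gamma_n=p/m,\qquad r=p(p-1)/2,$$
and let $S$ be the sample covariance matrix with divisor $m$. We write $\circ$ for the entrywise product, $\mathbf 1$ for the vector of ones, and $|A|$, $\|A\|$, $\|A\|_F$ for the determinant, operator norm and Frobenius norm of a matrix. The letters $c,C$ denote positive absolute constants whose values may change.

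For $D=\mathrm{diag}(d)$ with $d\in(0,\infty)^p$, consider
$$\Phi(d)=\mathrm{tr}(R_0^{-1}DSD)-2\log|D|=d^\top(R_0^{-1}\circ S)d-2\sum_i\log d_i. \tag{1}$$
The matrix $R_0^{-1}\circ S$ is almost surely positive definite, even for $p>m$. Hence $\Phi$ has a unique minimizer $\widetilde d$, and we set $\widetilde R=\widetilde DS\widetilde D$. The stationarity equations say that $R_0^{-1}\widetilde R$ has unit diagonal, and they are the restricted likelihood equations of Martín and Almaraz (2026). By uniqueness, $\widetilde R$ depends on $S$ only through $\widehat R$. We may therefore take all true variances equal to one.

With $\lambda_1,\dots,\lambda_p$ the eigenvalues of $R_0^{-1}\widetilde R$, define the *trace statistic*
$$T_f(R_0)=m\sum_{j=1}^pf(\lambda_j).$$
Since $\sum_j\lambda_j=p$, an affine term in $f$ only adds a constant. Up to the factor $n/m$, the choice $f(x)=(x-1)^2/2$ gives Rao's statistic. For $p\le m$ the choice $f=-\log$ gives, up to the same factor, the likelihood ratio statistic
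$$U=U(R_0)=-m\log|R_0^{-1}\widetilde R|.$$
We measure the dependence of the null distribution on the specified matrix by
$$\Delta_{n,p}(f)=\sup_{R_0,R_1}\ \sup_x\big|P_{R_0}\{T_f(R_0)\le x\}-P_{R_1}\{T_f(R_1)\le x\}\big|.$$

For $R_0=I$ we have $\widetilde R=\widehat R$, and $U$ is distributed as
$$U_0=-m\sum_{j=1}^{p-1}\log\beta_j,\qquad \beta_j\sim\mathrm{Beta}\Big(\frac{m-j}2,\frac j2\Big)\ \text{independent} \tag{2}$$
(Anderson, 2003, Chapter 9). Let $F_0$ be the distribution function of $U_0$. Let $g$ be the density of the sum of $U_0$ and an independent $\chi^2_2$ variable.

### 2.2 Basic results for the likelihood ratio

Let $h(x)=x-\log(1+x)$. For a positive semidefinite matrix $B$, a vector $a\in(-1,\infty)^p$ and $\mathrm{Re}\,\nu>0$, define
$$H_B(a)=\tfrac12a^\top Ba+\sum_ih(a_i),\qquad \varphi_\nu(a)=\frac{e^{-\nu H_B(a)}}{\prod_i(1+a_i)},$$
$$Z_B(\nu)=\Big(\frac\nu{2\pi}\Big)^{p/2}|I+B|^{1/2}\int\varphi_\nu(a)\,da.$$

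**Proposition 1.** *Let $p\le m$, $B=R_0^{-1}\circ\widetilde R$ and $a_i=1/\widetilde d_i-1$. Under $P_{R_0}$, the conditional density of $a$ given $\widehat R$ is proportional to $\varphi_m$. For every real $t$, with $\nu=m(1-2it)$,*
$$E\Big[e^{itU}\frac{Z_B(\nu)}{Z_B(m)}\Big]=E\big[e^{itU_0}\big]\frac{Z_I(\nu)}{Z_I(m)}. \tag{3}$$

To use (3) we need an expansion of $Z_B$ which is uniform in $B$ and $p$. With $\Omega=(I+B)^{-1}$ and $\sigma=(\Omega_{11},\dots,\Omega_{pp})^\top$, put
$$b(B)=\sum_i\Big(\sigma_i-\frac32\sigma_i^2\Big)+\frac23\sum_{i,j}\Omega_{ij}^3+(\mathbf 1-\sigma)^\top\Omega(\mathbf 1-\sigma). \tag{4}$$
Since $\|\Omega\|\le1$, we have $|b(B)|\le Cp$. For the same reason (4) is Lipschitz in $\Omega$, for the operator norm, with constant $Cp$.

**Lemma 2.** *There is an absolute constant $m_0$ such that the following statements hold for $m\ge m_0$, $p\le m$ and every positive semidefinite $B$.*

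*(i) For real $\nu\ge m/4$, $c\le Z_B(\nu)\le C$.*

*(ii) There are real numbers $w_j(B)$, $j\ge0$, continuous in $B$ and with sum one, which satisfy*
$$\Big|w_1(B)-\frac{b(B)}{2m}\Big|\le C\gamma_n^{3/2},\qquad |w_j(B)|\le C\gamma_n^{3/2}4^{-j}\quad(j\ge2), \tag{5}$$
*and, for every real $t$,*
$$\Big|\frac{Z_B(m(1-2it))}{Z_B(m)}-\sum_{j\ge0}\frac{w_j(B)}{(1-2it)^j}\Big|\le Ce^{-cm}(1+|t|)^{Cp}. \tag{6}$$

### 2.3 Nearly singular equicorrelated blocks

Divide the variables into $k$ blocks of sizes $2\le p_l\le m$. Call one variable of each block its *leader*, and let $J_l$ be the set of the other variables of block $l$. Let $X$ be a $p\times m$ matrix of independent $N(0,1/m)$ entries. Define two modifications of $X$:

- $Y_+$ replaces each row in $J_l$ by its residual after projection on the leader's row.
- $Y_-$ replaces each leader's row by its residual after projection on the span of the rows in $J_l$.

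Let $\Theta_\pm$ be the positive diagonal matrix, constant on blocks, for which block $l$ of $\Theta_\pm Y_\pm$ has squared Frobenius norm $p_l$.

**Proposition 3.** *Let $R_0$ be block diagonal with blocks $(1-\rho_l)I+\rho_l\mathbf 1\mathbf 1^\top$, and fix $n$ and $p$. Put*
$$M_\pm=\Theta_\pm Y_\pm Y_\pm^\top\Theta_\pm .$$
*Under $P_{R_0}$, the spectrum of $R_0^{-1}\widetilde R$ converges in distribution to that of $M_+$ when all $\rho_l\to1$. It converges to that of $M_-$ when all $\rho_l\to-1/(p_l-1)$.*

## 3 Main results

### 3.1 Which trace statistics can be pivotal

**Theorem 4.** *Let $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$. Let $f$ be continuously differentiable on $(0,\infty)$ if $\gamma<1$, and on $[0,\infty)$ if $\gamma\ge1$. If $\liminf\Delta_{n,p}(f)=0$, then there are constants $c_0,c_1,c_2$ such that*
$$f(x)=c_0+c_1x+c_2\log x\qquad\text{for }(1-\sqrt\gamma)^2<x<(1+\sqrt\gamma)^2,$$
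*and $c_2=0$ if $\gamma\ge1$.*

*Remark 1.* The theorem rules out every common reference distribution, including one which depends on $n$ and $p$. Thus no correction of Rao's statistic depending only on $n$ and $p$ makes it uniformly pivotal in this regime. Neither does the addition of finitely many higher powers of $R_0^{-1}\widetilde R-I$, even with coefficients which depend on $\gamma$.

### 3.2 A bound which is free of the dimension

**Theorem 5.** *There is an absolute constant $C$ such that, for all $3\le p<n$ and all positive definite correlation matrices $R_0$,*
$$\sup_x\big|P_{R_0}(U\le x)-F_0(x)\big|\le\frac Cn.$$

*Remark 2.* Let $u_\alpha$ be the upper $\alpha$-quantile of (2). The set $\{R_0:U(R_0)\le u_\alpha\}$ is a confidence region for the correlation matrix, and its coverage is within $C/n$ of $1-\alpha$ over the whole parameter space. A composite hypothesis, such as equicorrelation with an unknown coefficient, may be rejected when it does not meet this region. The resulting test has size at most $\alpha+C/n$.

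### 3.3 The term of order $1/n$

The inequality of Fiedler (1961) states that $B_0=R_0^{-1}\circ R_0\succeq I$. Also $B_0\mathbf 1=\mathbf 1$. Hence
$$Q=I-2(I+B_0)^{-1}$$
satisfies $0\preceq Q\preceq I$ and $Q\mathbf 1=0$. With $q=(Q_{11},\dots,Q_{pp})^\top$, define
$$\delta(R_0)=\frac14\mathrm{tr}\,Q-\frac18q^\top Qq-\frac1{12}\sum_{i,j}Q_{ij}^3. \tag{7}$$

**Theorem 6.** *For all $3\le p<n$ and all positive definite correlation matrices $R_0$,*
$$\sup_x\Big|P_{R_0}(U\le x)-F_0(x)-\frac{\delta(R_0)}m\,g(x)\Big|\le\frac Cn\sqrt{\frac{p+\log n}n}.$$

**Proposition 7.** *For every positive definite correlation matrix $R_0$,*
$$\frac{\mathrm{tr}\,Q}{24}\le\delta(R_0)\le\frac{p^2-1}{6p}.$$
*In particular $\delta(R_0)\ge0$, with equality only for $R_0=I$. The upper bound is approached under equicorrelation, both as $\rho\to1$ and as $\rho\to-1/(p-1)$.*

**Corollary 8.** *Let $n\to\infty$ with $3\le p=o(n)$. Then*
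$$\sup_{R_0}P_{R_0}(U>u_\alpha)=\alpha+o(1/n)$$
*and*
$$\Delta_{n,p}(-\log)=\frac{c_p+o(1)}n,\qquad c_p=\frac{p^2-1}{12p}\,\frac{(r/2)^{r/2}e^{-r/2}}{\Gamma(r/2+1)}.$$
*Moreover $c_p\to1/(6\sqrt{2\pi})$ as $p\to\infty$, so the rate in Theorem 5 cannot be improved along any such sequence.*

## 4 Discussion

In the simulations of Martín and Almaraz (2026), the likelihood ratio test with chi-square critical values is liberal in small samples, and Bartlett's correction is used only for independence. Theorem 5 shows that this distortion is the same for every specified matrix, up to $C/n$. The critical value for independence therefore corrects all these tests at once. For $p=o(n)$ the remaining error is conservative to first order. By Theorem 4, Rao's statistic has no such common calibration when $p$ is proportional to $n$.

The results assume normality and use maximum likelihood estimators, so they do not cover the robust $\beta$-score statistics with $\beta>0$. They compare null distributions and not powers. Theorem 4 is proved with nearly singular matrices, and it does not prevent a separate calibration for each $R_0$, for instance by simulation. We have not determined the best constant when $p$ is proportional to $n$. We also do not know whether $P_{R_0}(U\le x)\ge F_0(x)$ holds exactly at every sample size.

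## Appendix A. Proofs

In A.2, A.5 and A.6 the constants implied by $O(\cdot)$ are absolute.

### A.1 Proof of Proposition 1

Put $s_i=S_{ii}^{1/2}$. By the Wishart density, the conditional density of $s$ given $\widehat R$ is proportional to
$$\prod_is_i^{m-1}\exp\{-ms^\top(R_0^{-1}\circ\widehat R)s/2\}.$$
We have $s_i=(1+a_i)\widetilde R_{ii}^{1/2}$, and $\widetilde R$ is a function of $\widehat R$. So the conditional density of $a$ is proportional to
$$\prod_i(1+a_i)^{m-1}\exp\{-m(\mathbf 1+a)^\top B(\mathbf 1+a)/2\}.$$
The likelihood equations read $B\mathbf 1=\mathbf 1$, which makes this proportional to $\varphi_m(a)$.

Let $V=2mH_B(a)$. Since $\mathrm{tr}(R_0^{-1}S)=p+2\sum_ia_i+a^\top Ba$,
$$U+V=m\{\mathrm{tr}(R_0^{-1}S)-\log|R_0^{-1}S|-p\}. \tag{8}$$
The distribution of the right side does not depend on $R_0$. On the other hand,
$$E[e^{itV}\mid\widehat R]=(1-2it)^{-p/2}Z_B(\nu)/Z_B(m),$$
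and $B=I$ when $R_0=I$. Equating the characteristic functions of (8) under $R_0$ and under $I$ gives (3). ∎

### A.2 Proof of Lemma 2

**Step 1: a truncated Gaussian integral.** Let $s_0=1/30$ and $\xi\sim N(0,\Omega)$. For complex $\varepsilon$ and real $x$ with $|\varepsilon x|\le2s_0$, put
$$v_\varepsilon(x)=\frac{x^2}2-\frac{h(\varepsilon x)}{\varepsilon^2}-\log(1+\varepsilon x).$$
Then $v_\varepsilon'(x)=\varepsilon(x^2-1)/(1+\varepsilon x)$ and
$$v_\varepsilon(x)=\varepsilon\Big(\frac{x^3}3-x\Big)+\varepsilon^2\Big(\frac{x^2}2-\frac{x^4}4\Big)+O\big(|\varepsilon|^3(|x|^3+|x|^5)\big). \tag{9}$$
Call $(\varepsilon,L)$ *admissible* if $|\varepsilon|\le2/\sqrt m$, $L\ge s_0\sqrt m/4$ and $|\varepsilon|L\le2s_0$. For such a pair, write
$$G=\sum_iv_\varepsilon(\xi_i),\qquad \mathcal I(\varepsilon,L)=E[e^G;\|\xi\|_\infty\le L].$$
We claim that
$$E[e^{2\mathrm{Re}\,G};\|\xi\|_\infty\le L]\le C. \tag{10}$$

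Let $v$ equal $\mathrm{Re}\,v_\varepsilon$ on $[-L,L]$, extended continuously by constants. Its even part is $O((x^2+x^4)/m)$, so $|E\sum_iv(\xi_i)|\le C$. The function $\chi(x)=x^4/(1+x^2/L^2)$ is convex and at most $\min(x^4,L^2x^2)$. Moreover $v'^2\le4|\varepsilon|^2(1+2\chi)$.

The Maurey–Pisier inequality (Pisier, 1986) states that $Ee^{F-EF}\le Ee^{\pi^2\|\nabla F\|^2/8}$ for a Lipschitz function $F$ of a standard normal vector. Since $\Omega\preceq I$, it bounds the left side of (10) by
$$C\,E\exp\Big\{20|\varepsilon|^2\sum_i(1+2\chi(\xi_i))\Big\}.$$
The integrand is convex in $\xi$, so by Jensen's inequality replacing $\Omega$ by $I$ can only increase the expectation. For a standard normal variable $N$, the bound $40|\varepsilon|^2\chi(x)\le x^2/4$ gives
$$Ee^{40|\varepsilon|^2\chi(N)}\le1+40|\varepsilon|^2E[N^4e^{N^2/4}]\le1+C/m.$$
As $p\le m$, (10) follows.

Define $\Psi(z)=\mathcal I(\sqrt{z/m},s_0\sqrt m)$ for $|z|\le4$. The symmetry of $\xi$ makes $\mathcal I$ even in $\varepsilon$, so $\Psi$ is analytic, with real Taylor coefficients which are continuous in $B$. By (10), the Cauchy–Schwarz inequality and the bound $P(\|\xi\|_\infty>L)\le2pe^{-L^2/2}$,
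$$|\Psi|\le C,\qquad \mathcal I(\varepsilon,L)=\Psi(m\varepsilon^2)+O(e^{-cm}) \tag{11}$$
for every admissible pair. For real $\varepsilon$, symmetry shows that the conditional mean of $G$ on the cube $\|\xi\|_\infty\le s_0\sqrt m$ is at least $-C$. Jensen's inequality then gives $\Psi\ge c$ on $(0,4]$.

**Step 2: the coefficients.** On that cube write $G=\varepsilon G_1+\varepsilon^2G_2+G_3$, according to (9). The centred cubic polynomial $G_1$ has variance $O(p)$ by the Gaussian Poincaré inequality. Hence its $L^6$ norm is $O(\sqrt p)$ by hypercontractivity. By the triangle inequality, the $L^6$ norms of $G_2$ and of $G_3$ on the cube are $O(p)$ and $O(pm^{-3/2})$.

We combine these bounds with (10) and with
$$|e^G-1-G-G^2/2|\le|G|^3(1+e^{\mathrm{Re}\,G}).$$
Removing the truncation from the polynomial terms costs $O(e^{-cm})$. The result is
$$\Psi(z)=1+\frac z{2m}E(2G_2+G_1^2)+O(\gamma_n^{3/2}),\qquad|z|\le4.$$
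Here $2EG_2=\sum_i(\sigma_i-3\sigma_i^2/2)$. The orthogonal decomposition
$$G_1=\tfrac13\sum_i(\xi_i^3-3\sigma_i\xi_i)-(\mathbf 1-\sigma)^\top\xi$$
shows that $EG_1^2$ is the sum of the other two terms of (4). Thus $E(2G_2+G_1^2)=b(B)$. Define $w_j(B)$ by $\Psi(z)/\Psi(1)=\sum_jw_j(B)z^j$. Cauchy's estimates on $|z|=4$ give (5).

**Step 3: real $\nu\ge m/4$.** Let $K_s=[-s,s]^p$. Let $N_\nu(s)$ be defined as $Z_B(\nu)$, with the integral restricted to $K_s\cap(-1,\infty)^p$. For $s_0/2\le s\le s_0$, the substitution $a=\xi/\sqrt\nu$ and (11) give
$$N_\nu(s)=\mathcal I(\nu^{-1/2},s\sqrt\nu)=\Psi(m/\nu)+O(e^{-cm}).$$

The function $\varphi_\nu$, extended by zero, is log-concave because $\nu\ge1$. By the Prékopa–Leindler inequality, $N_\nu$ is log-concave in $s$. Writing $x_s=N_\nu(s)/N_\nu(s_0)-1$, we obtain
$$1+x_{3s_0}\le\{N_\nu(s_0)/N_\nu(s_0/2)\}^4=1+O(e^{-cm}).$$

We next use the argument of Borell (1974). For $s\ge3s_0$,
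$$\tfrac12(K_s\setminus K_{3s_0})+\tfrac12K_{s_0}\subset K_s\setminus K_{s_0},$$
so log-concavity gives $x_s-x_{3s_0}\le x_s^2$. For $m\ge m_0$ we have $x_{3s_0}<1/4$, and then the continuous function $x_s$ cannot take the value $1/2$. It stays below $1/2$, which implies $x_s\le2x_{3s_0}$. Letting $s\to\infty$,
$$Z_B(\nu)-N_\nu(s_0/2)\le Ce^{-cm},\qquad Z_B(\nu)=\Psi(m/\nu)+O(e^{-cm}). \tag{12}$$
This proves (i).

**Step 4: complex $\nu$.** Let $\nu=m(1-2it)=|\nu|e^{i\omega}$. By conjugation we may assume $0\le\omega<\pi/2$. Put $m'=me^{-\omega/2}\ge m/4$. By (12) and the mean value theorem, some $s\in[s_0/2,s_0]$ satisfies $N_{m'}'(s)\le Ce^{-cm}$. This derivative is the normalized integral of $\varphi_{m'}$ over $\partial K_s$.

For $0\le\theta\le\omega/2$, define
$$J(\theta)=\Big(\frac\nu{2\pi}\Big)^{p/2}|I+B|^{1/2}e^{-ip\theta}\int_{K_s}\varphi_\nu(e^{-i\theta}a)\,da.$$
Since $|\varphi_\nu|=\varphi_m$ at real arguments, (12) gives
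$$|Z_B(\nu)-J(0)|\le C(|\nu|/m)^{p/2}e^{-cm}.$$
At the other endpoint, (11) gives
$$J(\omega/2)=\mathcal I(\nu^{-1/2},s|\nu|^{1/2})=\Psi(m/\nu)+O(e^{-cm}).$$

The $\theta$-derivative of $e^{-ip\theta}\varphi_\nu(e^{-i\theta}a)$ is $-ie^{-ip\theta}\,\mathrm{div}_a\{a\,\varphi_\nu(e^{-i\theta}a)\}$. By the divergence theorem,
$$|J'(\theta)|\le\Big(\frac{|\nu|}{2\pi}\Big)^{p/2}|I+B|^{1/2}\,s\int_{\partial K_s}|\varphi_\nu(e^{-i\theta}a)|.$$
On the disc $|z|\le s_0$ we have $|zh'(z)/h(z)-2|\le1$. Integrating along an arc gives, for real $|x|\le s_0$,
$$h(e^{-i\theta}x)=e^{-2i\theta+\zeta}h(x)\quad\text{with }|\zeta|\le\theta.$$
The argument of $\nu h(e^{-i\theta}x)$ therefore has modulus at most $\omega$, and its real part is at least $m'h(x)$. Also $\mathrm{Re}(\nu e^{-2i\theta})\ge m'$ and $|1+e^{-i\theta}x|\ge e^{-\theta}(1+x)$. Consequently $|\varphi_\nu(e^{-i\theta}a)|\le e^{p\omega/2}\varphi_{m'}(a)$, and
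$$|J'(\theta)|\le C(|\nu|/m')^{p/2}e^{p\omega/2}e^{-cm}.$$
Since $\omega=\arctan(2|t|)\le C\log(1+|t|)$, we conclude that
$$|Z_B(\nu)-\Psi(m/\nu)|\le Ce^{-cm}(1+|t|)^{Cp}.$$
Division by $Z_B(m)=\Psi(1)+O(e^{-cm})$ gives (6). ∎

### A.3 Proof of Proposition 3

Write $R_0=LL^\top$ with $L$ block diagonal, and represent $S$ as $LXX^\top L^\top$. With $A=L^{-1}DL$, the matrix $R_0^{-1}DSD$ is similar to $AXX^\top A^\top$. The function (1) becomes $\|AX\|_F^2-2\log|A|$, which is a sum over blocks. It suffices to find the limit of the minimizing $A$ for one block, whose size we call $p$.

Take an orthogonal matrix $O=(\mathbf 1/\sqrt p,\,O_1)$ and put
$$L=\sqrt{1-\rho}\;O\,\mathrm{diag}(\kappa,1,\dots,1),\qquad\kappa^2=\frac{1+(p-1)\rho}{1-\rho}.$$
For $d=t\mathbf 1+\sqrt p\,O_1v$, direct multiplication gives
$$A=tI+\begin{pmatrix}0&v^\top/\kappa\\ \kappa v&\sqrt p\,O_1^\top\mathrm{diag}(O_1v)O_1\end{pmatrix}.$$
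When $\rho\to1$, we have $\kappa\to\infty$ and use the coordinate $y=\kappa v$. When $\rho\to-1/(p-1)$, we have $\kappa\to0$ and use $y=v/\kappa$. For fixed $(t,y)$, the matrix $A$ tends respectively to
$$\begin{pmatrix}t&0\\y&tI\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}t&y^\top\\0&tI\end{pmatrix}.$$

The objective functions are convex in $(t,y)$. On $t>0$ they converge pointwise to $\|AX\|_F^2-2p\log t$, with $A$ the limiting matrix. The rows of the block are almost surely linearly independent, so this limit has a unique minimizer, and the minimizers converge to it. Minimizing over $y$ produces the residuals which define $Y_\pm$. Minimizing over $t$ produces $\Theta_\pm$. ∎

### A.4 Proof of Theorem 4

We use the following standard facts about $W=XX^\top$ (Bai and Silverstein, 2010). Its spectral distribution converges to the Marchenko–Pastur law $\mu_\gamma$. Its largest eigenvalue tends to $(1+\sqrt\gamma)^2$ and, if $\gamma<1$, its smallest tends to $(1-\sqrt\gamma)^2$. For large $|z|$, the function $u=u(z)=\int x(z-x)^{-1}d\mu_\gamma(x)$ satisfies
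$$z=1+\gamma+\gamma u+\frac1u,\qquad \frac zp\,\mathrm{tr}(z-W)^{-1}\to1+u,\qquad\frac1m\mathrm{tr}(z-X^\top X)^{-1}\to\frac u{1+u}. \tag{13}$$
Finally, if $x\sim N(0,I_m/m)$ is independent of a matrix $A$ of bounded norm, then $x^\top Ax-m^{-1}\mathrm{tr}A\to0$ in mean square. Limits of random quantities below are in probability.

Fix $k$, take blocks whose sizes differ by at most one, and put $\theta=\gamma/k$. We choose $k$ so large that $\theta<1$ and $\theta(2\gamma^{-1/2}+\gamma^{-1})<1$. Write $W_\pm=Y_\pm Y_\pm^\top$.

We have $Y_\pm=(I+N_\pm)X$, where $N_\pm$ contains the regression coefficients. This matrix has rank at most $k$ and satisfies $N_\pm^2=0$. Since $\theta<1$, its norm is bounded with probability tending to one. Also $\|\Theta_\pm-I\|=O_P(1/m)$. Therefore, with probability tending to one, the spectra of $W$, $W_\pm$ and $M_\pm$ lie in a fixed compact interval $\mathcal K$ in the domain of $f$. Moreover $M_\pm-W$ has trace norm $O_P(1)$.

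**Step 1: two ratios of determinants.** We show that, for large $|z|$,
$$\frac{|z-W_\pm|}{|z-W|}\to\zeta_\pm(u)^k,\qquad \zeta_+(u)=1+\theta(u+u^2),\quad\zeta_-(u)=\frac{1+\theta(2u+u^2)}{1+\theta u}. \tag{14}$$
The ratios may equally be computed with the $m\times m$ matrices $Y_\pm^\top Y_\pm$ and $X^\top X$.

For the plus sign, the $k$ leaders' rows are asymptotically orthonormal. Making them exactly orthonormal changes $X$ and $Y_+$ by matrices of bounded rank and norm $o_P(1)$, which does not affect the limit. After a rotation of $\mathbb R^m$ and a reordering of the rows,
$$X=\begin{pmatrix}I_k&0\\ \Xi&X'\end{pmatrix},$$
where $\Xi$ and $X'$ have independent $N(0,1/m)$ entries. The matrix $Y_+$ is obtained by setting $\Xi_{il}=0$ for $i\in J_l$. By a Schur complement,
$$|z-X^\top X|=|z-X'^\top X'|\cdot\big|(z-1)I_k-z\Xi^\top(z-X'X'^\top)^{-1}\Xi\big|.$$
The matrix $X'X'^\top$ is orthogonally invariant and independent of $\Xi$, and $\Xi^\top\Xi\to\gamma I_k$. By (13), the last $k\times k$ matrix tends to $\{z-1-\gamma(1+u)\}I_k=u^{-1}I_k$. For $Y_+$, the limit of $\Xi^\top\Xi$ is $(\gamma-\theta)I_k$, so the $k\times k$ matrix tends to $\{u^{-1}+\theta(1+u)\}I_k$. This gives $\zeta_+$.

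For the minus sign, let $x_i$ be the rows of $X$, written as columns. Let $A=\sum x_ix_i^\top$, summed over the non-leaders, and $G=(z-A)^{-1}$. Let $P_l$ be the projection on the span of the rows in $J_l$, and put $\tau_l=m^{-1}\mathrm{tr}\{(I-P_l)G\}$. The leaders are independent of $A$ and of the $P_l$. The determinant lemma therefore gives
$$\frac{|z-Y_-^\top Y_-|}{|z-A|}=\prod_l(1-\tau_l)+o_P(1),\qquad\frac{|z-X^\top X|}{|z-A|}\to(1+u)^{-k}.$$
To find $\tau_l$, take traces in $I-P_l=(I-P_l)(z-A)G$. This yields
$$1-\theta+o(1)=z\tau_l-\frac1m\sum_ix_i^\top G(I-P_l)x_i,$$
where the sum runs over the non-leaders outside $J_l$. With $G_i=(z-A+x_ix_i^\top)^{-1}$, the $i$th term is
$$\frac{x_i^\top G_i(I-P_l)x_i}{1-x_i^\top G_ix_i}=(1+u)\tau_l+o_P(1).$$
These errors are identically distributed, and bounded on the event that $\|W\|$ is bounded, so their average also tends to zero. Hence
$$\tau_l\to\frac{1-\theta}{z-(\gamma-\theta)(1+u)}=\frac{(1-\theta)u}{(1+u)(1+\theta u)}.$$
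It follows that $(1+u)(1-\tau_l)\to\zeta_-(u)$, which completes (14).

**Step 2: the shift of the statistic.** For $j\ge1$, define
$$f_j=\frac1\pi\int_0^\pi f(1+\gamma+2\sqrt\gamma\cos\phi)\cos(j\phi)\,d\phi,\qquad\ell_j=j\gamma^{-j/2}f_j.$$
Integration by parts gives $|jf_j|\le2\sqrt\gamma\sup_{\mathcal K}|f'|$, and $jf_j\to0$ by the Riemann–Lebesgue lemma. So $\mathcal L(\sum_{j\ge1}a_ju^j)=\sum_ja_j\ell_j$ is a bounded functional for the submultiplicative norm $\sum_j|a_j|\gamma^{-j/2}$. By the choice of $k$, the series of $\log\zeta_\pm$ in powers of $\theta$ converge in this norm. We claim that
$$\mathrm{tr}f(M_\pm)=\mathrm{tr}f(W)+(p+\gamma-\mathrm{tr}\,W)\int xf'(x)\,d\mu_\gamma-k\mathcal L(\log\zeta_\pm)+o_P(1). \tag{15}$$

Suppose first that $f$ is a polynomial. With $w=\sqrt\gamma\,u$ we have $z=1+\gamma+\sqrt\gamma(w+w^{-1})$, and $f(z)$ equals $\sum_jf_j(w^j+w^{-j})$ up to a constant. On a large circle, therefore,
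$$\frac1{2\pi i}\oint f'(z)u(z)^j\,dz=\ell_j.$$
With probability tending to one, the ratios in (14) are analytic and close to one for all large $|z|$. Their convergence is thus uniform on the circle, and
$$\mathrm{tr}f(W_\pm)-\mathrm{tr}f(W)=-\frac1{2\pi i}\oint f'(z)\log\frac{|z-W_\pm|}{|z-W|}\,dz\to-k\mathcal L(\log\zeta_\pm).$$
In particular $\mathrm{tr}\,W_\pm-\mathrm{tr}\,W\to-\gamma$.

Expansion of the polynomial gives
$$\mathrm{tr}f(M_\pm)-\mathrm{tr}f(W_\pm)=\mathrm{tr}\{(\Theta_\pm^2-I)W_\pm f'(W_\pm)\}+O_P(p/m^2).$$
The matrix $W_\pm$ is a bounded perturbation, of bounded rank, of the orthogonally invariant matrix $W$. So the average diagonal entry of $W_\pm f'(W_\pm)$ over each block tends to $\int xf'\,d\mu_\gamma$. Also $\mathrm{tr}(\Theta_\pm^2-I)=p-\mathrm{tr}\,W_\pm+o_P(1)$. This proves (15) for polynomials.

For general $f$, the quantity $|\mathrm{tr}f(M_\pm)-\mathrm{tr}f(W)|$ is at most $\sup_{\mathcal K}|f'|$ times the trace norm of $M_\pm-W$. The other two terms of (15) are also $O_P(1)\sup_{\mathcal K}|f'|$. Polynomial approximation in $C^1(\mathcal K)$ therefore extends (15) to $f$.

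**Step 3: identification of $f$.** The sum of the first two terms on the right of (15) depends neither on $k$ nor on the sign. It is tight after a deterministic centring. To see this, modify $f$ outside $\mathcal K$ to have compact support. The Gaussian Poincaré inequality then bounds the variance of $\mathrm{tr}f(W)$ by $4m^{-1}E\,\mathrm{tr}\{Wf'(W)^2\}=O(1)$.

Pass to a subsequence along which this centred sum converges in distribution and $\Delta_{n,p}(f)\to0$. Kolmogorov distance is lower semicontinuous under weak convergence. By Proposition 3, any two of the variables $\mathrm{tr}f(M_\pm)$, for different signs or different $k$, are thus at distance at most $\Delta_{n,p}(f)$. A probability distribution is not invariant under a nonzero translation. Hence $k\mathcal L(\log\zeta_\pm)$ takes the same value for all large $k$.

The functions $\theta^{-1}\mathcal L(\log\zeta_\pm)$ are analytic near $\theta=0$ and constant along $\theta=\gamma/k$, so they are constant. Comparing coefficients,
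$$\mathcal L\{(u+u^2)^j\}=0,\qquad\mathcal L\{(2u+u^2)^j-u^j\}=0\qquad(j\ge2). \tag{16}$$
These equations express $\ell_{2j}+j\ell_{2j-1}$ and $\ell_{2j}+2j\ell_{2j-1}$ in terms of $\ell_2,\dots,\ell_{2j-2}$. By induction, $\ell_2$ determines every $\ell_j$ with $j\ge2$. All the polynomials in (16) vanish at $u=-1$, so the sequence $(-1)^{j-1}$ is a solution. Consequently, for some $c_2$,
$$f_j=c_2(-1)^{j-1}\gamma^{j/2}/j\qquad(j\ge2).$$

If $\gamma\ge1$, then $jf_j\to0$ forces $c_2=0$. If $\gamma<1$, these are the coefficients of $c_2\log x$, since $1+\gamma+2\sqrt\gamma\cos\phi=|1+\sqrt\gamma e^{i\phi}|^2$. In both cases the cosine coefficients of $f-c_2\log$ vanish for $j\ge2$, so this function is affine on the interval. ∎

### A.5 Proof of Theorem 5

We may assume $m\ge m_0$, by enlarging $C$.

**The density of $U_0$.** For $j\ge2$, the variable $-m\log\beta_j$ has a log-concave density. With $\psi$ the digamma function, its variance is
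$$m^2\{\psi'((m-j)/2)-\psi'(m/2)\}\ge2j,$$
because $-\psi''(x)\ge x^{-2}$. The sum of these variables is log-concave, with variance at least $p(p-1)-2\ge4p^2/9$. A log-concave density with unit variance is bounded by one (Lovász and Vempala, 2007, Lemma 5.5). Hence
$$F_0'\le\frac3{2p},\qquad g\le\frac3{2p}. \tag{17}$$

**An approximate identity.** Let $F$ be the distribution function of $U$, and let $B$ be as in Proposition 1. Define
$$k_B(y)=1_{\{y\ge0\}}\sum_{j\ge1}w_j(B)P(\chi^2_{2j}>y),\qquad A(x)=Ek_B(x-U)-Ek_I(x-U_0).$$
Put $\eta(y)=e^{-y/4}1_{\{y\ge0\}}$. Since $P(\chi^2_{2j}>y)\le2^je^{-y/4}$, (5) gives
$$|k_B|\le C\gamma_n\eta\qquad\text{for every }B. \tag{18}$$
The function $F-F_0-A$ is the distribution function of a signed measure of total mass zero. Its Fourier transform is
$$e(t)=E\Big[e^{itU}\sum_j\frac{w_j(B)}{(1-2it)^j}\Big]-E[e^{itU_0}]\sum_j\frac{w_j(I)}{(1-2it)^j}.$$
By (3) and (6), $|e(t)|\le Ce^{-cm}(1+|t|)^{Cp}$. Also $|e(t)|\le Cm^3|t|$, because $U,V\ge0$ and (8) has mean $-m\sum_{j=0}^{p-1}E\log(\chi^2_{m-j}/m)\le Cm^3$.

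Take $T=\kappa\gamma_n^{-2}$, where $\kappa\in(0,1)$ is a small absolute constant. Then $p\log(1+T)\le p\sqrt T=\sqrt\kappa\,m$. For small $\kappa$, the geometric mean of the two bounds gives $|e(t)|\le Ce^{-cm}|t|^{1/2}$ on $[-T,T]$. Let $\phi_T(x)=(1-\cos Tx)/(\pi Tx^2)$ be the Fejér density. By Fourier inversion,
$$\|(F-F_0-A)*\phi_T\|_\infty\le\frac1{2\pi}\int_{-T}^T\frac{|e(t)|}{|t|}\,dt\le Ce^{-cm}. \tag{19}$$

**Removing the smoothing.** We use Esseen's smoothing lemma (Feller, 1971, XVI.3, Lemma 1). It states that if $G(-\infty)=0$, $G(\infty)=1$ and $G'$ is bounded, then
$$\|F-G\|_\infty\le2\|(F-G)*\phi_T\|_\infty+\frac{24\|G'\|_\infty}{\pi T}. \tag{20}$$
Put $d_0=\|F-F_0\|_\infty$. The nonnegative function $\eta*\phi_T$ has integral $4$. Its total variation is at most $\min(2,4\|\phi_T'\|_1)\le C\sqrt T$. By (17) and integration by parts,
$$E(\eta*\phi_T)(x-U)\le C/p+C\sqrt T\,d_0.$$
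With (18), this gives $\|A*\phi_T\|_\infty\le C/m+C\sqrt\kappa\,d_0$. Applying (19) and (20) with $G=F_0$,
$$d_0\le\frac Cm+C\sqrt\kappa\,d_0+\frac{C\gamma_n}{\kappa m}.$$
The constant multiplying $\sqrt\kappa\,d_0$ does not depend on $\kappa$. Choosing $\kappa$ so that $C\sqrt\kappa\le1/2$ gives $d_0\le C/m$. ∎

### A.6 Proof of Theorem 6

Substitute $\Omega=(I-Q)/2$ in (4) and use $Q\mathbf 1=0$. With $\tau=\mathrm{tr}\,Q$, the three terms of $b(B_0)$ are
$$\frac{p+2\tau-3q^\top q}8,\qquad\frac{p-3\tau+3q^\top q-\sum Q_{ij}^3}{12},\qquad\frac{p+2\tau+q^\top q-q^\top Qq}8.$$
Therefore $b(I)=p/3$ and $b(B_0)-b(I)=\delta(R_0)$.

Let $\epsilon=\{(p+\log m)/m\}^{1/2}$. We may assume that $\epsilon$ is below a small absolute constant, since otherwise the result follows from Theorem 5 and (17).

We first compare $B$ with $B_0$. By Lemma 2(i),
$$E[e^{V/4}\mid\widehat R]=2^{p/2}Z_B(m/2)/Z_B(m)\le C2^{p/2}.$$
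We combine this with the standard deviation bound for Wishart matrices (Vershynin, 2018, Theorem 4.6.1). Outside an event of probability $Cm^{-2}$,
$$V\le Cm\epsilon^2,\qquad(1-C\epsilon)R_0\preceq S\preceq(1+C\epsilon)R_0.$$
The first inequality gives $\|a\|_\infty\le C\epsilon$. By the Schur product theorem, the second places $R_0^{-1}\circ S$ between $(1-C\epsilon)B_0$ and $(1+C\epsilon)B_0$. With $D=\mathrm{diag}(\mathbf 1+a)$,
$$(I+B)^{-1}=D(D^2+R_0^{-1}\circ S)^{-1}D.$$
It follows that $\|(I+B)^{-1}-(I+B_0)^{-1}\|\le C\epsilon$, and so $|b(B)-b(B_0)|\le Cp\epsilon$.

Now put $\eta_1(y)=\frac12e^{-y/2}1_{\{y\ge0\}}$, so that $g(x)=E\eta_1(x-U_0)$. By (5),
$$k_B=m^{-1}b(B)\eta_1+O(\gamma_n^{3/2})\eta.$$
Theorem 5 and (17) give $E\eta(x-U)\le C/p$ and $E\eta_1(x-U)=g(x)+O(1/m)$. Hence, uniformly in $x$,
$$A(x)=\frac{\delta(R_0)}m\,g(x)+O\Big(\frac\epsilon m+\frac p{m^2}+\frac{\gamma_n^{3/2}}p\Big)=\frac{\delta(R_0)}m\,g(x)+O\Big(\frac\epsilon m\Big).$$

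Finally take $G=F_0+\delta(R_0)g/m$. Since $g'=(F_0'-g)/2$, we have $|G'|\le C/p$. Then (19) and (20) give
$$\|F-G\|_\infty\le C\epsilon/m+C/(pT)\le C\epsilon/m.\qquad∎$$

### A.7 Proof of Proposition 7

Let $\tau=\mathrm{tr}\,Q$. From $0\preceq Q\preceq I$ we get $q^\top Qq\le q^\top q\le\tau$ and $\sum Q_{ij}^3\le\mathrm{tr}\,Q^2\le\tau$. This gives the lower bound. If $\tau=0$, then $B_0=I$, so $\mathrm{tr}\,R_0^{-1}=\mathrm{tr}\,R_0=p$ and $R_0=I$.

For the upper bound, let $\Pi=I-\mathbf 1\mathbf 1^\top/p$, so that $0\preceq Q\preceq\Pi$. Apply the inequality $xyz\ge x+y+z-2$, valid on $[0,1]^3$, to the eigenvalues of $Q$ on $\mathbf 1^\perp$. It gives
$$Q^{\otimes3}\succeq Q\otimes\Pi\otimes\Pi+\Pi\otimes Q\otimes\Pi+\Pi\otimes\Pi\otimes Q-2\Pi^{\otimes3}.$$
Evaluate both quadratic forms at $\sum_ie_i\otimes e_i\otimes e_i$, where the $e_i$ are the unit vectors. Since $\Pi\circ\Pi=(1-2/p)I+\mathbf 1\mathbf 1^\top/p^2$,
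$$\sum_{i,j}Q_{ij}^3\ge(1-2/p)\{3\tau-2(p-1)\}.$$
Using $q^\top Qq\ge0$ and $\tau\le p-1$, we obtain
$$\delta(R_0)\le\frac\tau{2p}+\frac{(p-1)(p-2)}{6p}\le\frac{p^2-1}{6p}.$$
All these inequalities are equalities at $Q=\Pi$.

Under equicorrelation, $B_0$ acts on $\mathbf 1^\perp$ as the scalar
$$1+\frac{p\rho^2}{(1-\rho)\{1+(p-1)\rho\}}.$$
This diverges at both ends of the range of $\rho$, so $Q\to\Pi$ there. ∎

### A.8 Proof of Corollary 8

The first statement follows from Theorem 6, since $\delta(R_0)\ge0$ and the size at $R_0=I$ is exactly $\alpha$. Theorem 6 and Proposition 7 also give
$$m\Delta_{n,p}(-\log)=\frac{p^2-1}{6p}\sup_xg(x)+o(1).$$
The constant $c_p$ is $(p^2-1)/(6p)$ times the maximum of the $\chi^2_{r+2}$ density, and its limit follows from Stirling's formula. By passing to subsequences, we may assume that $p$ is fixed or tends to infinity.

If $p$ is fixed, then $U_0$ converges in distribution to $\chi^2_r$ by (2). Since $\eta_1$ has bounded variation, $g$ converges uniformly to the $\chi^2_{r+2}$ density.

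If $p\to\infty$ with $p=o(n)$, the terms of (2) with $j\ge2$ have variances $2j(1+o(1))$, uniformly in $j$. By log-concavity, their third absolute central moments are $O(j^{3/2})$. Lyapunov's theorem shows that their sum, centred and divided by $p$, is asymptotically standard normal. Log-concave densities which converge weakly to a continuous density converge uniformly (Cule and Samworth, 2010, Proposition 2). The remaining independent summand $-m\log\beta_1+\chi^2_2$ is $o_P(p)$. Hence $p\sup_xg(x)\to(2\pi)^{-1/2}$, which completes the proof. ∎
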